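\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\BL}{\mathrm{BL}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of Unbiasedness and Finite Variance for\\[3pt]
Particle Estimators of the Solution to Zakai's Equation}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ruzayqat and Jasra randomized a multilevel particle filter to obtain
estimators of the solution to Zakai's equation that are unbiased given the
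data and have finite variance. We give a short, self-contained proof of
their result, with the same bounds and without ellipticity. The weights are
kept unnormalized, and one discrepancy between weighted particles is shown
to be stable under both propagation and resampling. The coupling estimate
then reduces to a recursion $a_{p+1}\le Ca_p$, and only second moments are
needed. Separately, we show that an auxiliary $\mathbb{L}_q$ bound in the
original argument fails for $q>2$, and we prove a corrected version.

\medskip\noindent
\textbf{Key words:} Unbiased Estimation, Multilevel Monte Carlo, Coupled
Particle Filters, Non-Linear Filtering.
\end{abstract}

\section{Introduction}

Consider a signal $X$ in $\R^{d_x}$ and an observation process $Y$ in
$\R^{d_y}$ which, under a probability $\mathbb{P}$, satisfy
\[
dY_t=h(X_t)\,dt+dB_t,\qquad
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_*,
\]
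where $B$ and $W$ are independent Brownian motions. Girsanov's theorem
gives, on any finite horizon, an equivalent probability $\Pb$ under which
$Y$ and $W$ are independent Brownian motions. With
$\cY_t=\sigma(Y_s:s\le t)$, Zakai's equation is solved by the unnormalized
filter (see \cite{bc})
\[
\gamma_t(\varphi)=\E\Big[\varphi(X_t)\exp\Big\{\int_0^t h(X_s)^*dY_s
-\frac12\int_0^t|h(X_s)|^2ds\Big\}\,\Big|\,\cY_t\Big].
\]
The problem is to estimate $\gamma_t(\varphi)$ without bias, using only time
discretizations of the model.

Ruzayqat and Jasra \cite{rj} solved this problem by combining the
randomization of \cite{mcl,rg} (see also \cite{vihola}) with the multilevel
particle filter. That filter, a form of multilevel Monte Carlo \cite{giles},
was introduced in \cite{jklz} for discrete observations, applied to
normalizing constants in \cite{jkoz}, and extended to continuous
observations in \cite{jyh}. The main result of \cite{rj} is that two
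randomized estimators are almost surely unbiased and obey explicit second
moment bounds \cite[Proposition 4.2 and Remark 4.1]{rj}. A mean square error
(MSE) bound for the multilevel estimator accompanies it
\cite[Proposition 4.1]{rj}.

The difficulty is to show that the difference of two coupled particle
filters, with $N$ particles and step sizes $\Delta$ and $2\Delta$, has
variance $\mathcal{O}(\Delta^{1/2}/N)$. In \cite{jklz,jkoz} the likelihoods
are bounded above and away from zero, which is not the case here. The
argument of \cite{rj} is a strong induction on time for all moments at once,
built on a three-term splitting of the error. It imports several lemmata
from \cite{jyh}, whose analysis is designed for the normalized filter and
involves Feynman--Kac semigroups and inverse moments of the weights. It is
the only earlier argument for this result that we know.

In this article we prove the same results directly. A particle is a pair
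$(x,z)$ of a position and an unnormalized weight, and two particles are
compared through
\[
\rho=|z-\check z|+z\,(1\wedge|x-\check x|)+z\,\delta,
\qquad \delta=\sqrt{2\Delta}.
\]
Propagation multiplies $\rho$ by at most a constant in $\mathbb{L}_2$, by
Gronwall's lemma. Resampling at most doubles the average of $\rho$ in
$\mathbb{L}_1$, because the total weight cancels the denominator in the
probability of choosing different ancestors. To reconcile the two norms we
multiply $\rho$ by the total mass $S$ of the two filters. The mean of
$S\rho$ starts at $2\delta$, grows by at most a constant factor per step,
and controls the second moment of $\rho$ at the next step. No inverse
moments, no higher moments and no result from \cite{jyh,rj} are used.

Several ingredients are known. The martingale in the last step is that of
Del Moral \cite[Chapter 7]{dm}, also used in \cite{rj}. Giving each
resampled particle the average weight is the usual device of proper
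weighting \cite{liu}. The truncated distance, and the observation that
mismatched ancestors halve the rate, come from \cite{jklz}. Weighting a
bounded distance by a Lyapunov function is familiar from ergodic theory
\cite{hms}. Our contribution is the pair of stability estimates for $\rho$
and the recursion that joins them.

The auxiliary result \cite[Proposition A.1]{rj} asserts a bound
$C\Delta^{1/4}/\sqrt N$ in every $\mathbb{L}_q$. The main results need only
$q=2$, which we prove. For $q>2$ the assertion is false, although the
induction in \cite{rj} passes through these cases. We give a counterexample
and a corrected bound. The counterexample exploits rare mismatches, as does
the lower bound of \cite[Section 4.3]{bdj} for discrete observations and
large $N$.

Section \ref{sec:review} recalls the particle filters and Section
\ref{sec:method} the randomized estimators. Section \ref{sec:theory} deduces
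the main results from one proposition, which Appendix \ref{app:proofs}
proves from first principles. Appendix \ref{app:higher} concerns $q>2$ and
is not needed for anything else.

\section{Review of Relevant Methodology}\label{sec:review}

\subsection{Notations}

We work under $\Pb$, and all simulation noise is independent of $Y$. We
write $|\cdot|$ for the Euclidean norm and $\|\xi\|_q=\E[|\xi|^q]^{1/q}$.
The bounded measurable real functions on $\R^{d_x}$ are denoted by
$\mathcal{B}_b$, and those that are also Lipschitz by $\BL$. We put
$\|\varphi\|_{\BL}=\sup|\varphi|+\|\varphi\|_{\mathrm{Lip}}$ and
$\dd(x,\check x)=1\wedge|x-\check x|$.

A time $t\in\N$ is fixed throughout. The constant $C<\infty$ may change from
line to line. It depends only on $t$ and the model (and on $q$ in Appendix
\ref{app:higher}).

\subsection{Discretized Model}

Our only assumption is the following.
\begin{itemize}
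\item[\textbf{(D)}] The functions $b$, $\sigma$ and $h$ are bounded and
Lipschitz.
\end{itemize}
This is (D1) of \cite{rj} with uniform ellipticity removed.

For $l\in\N_0$ let $\Delta_l=2^{-l}$ and
$\tau_l(s)=\Delta_l\lfloor s/\Delta_l\rfloor$. Let also $\Delta_\infty=0$
and $\tau_\infty(s)=s$. The \emph{level $l$ path} started at an integer time
$p$ from $u=(x,z)\in\R^{d_x}\times(0,\infty)$ is $U_s=(X_s,Z_s)$, $s\ge p$,
where
\begin{align*}
X_s&=x+\int_p^s b(X_{\tau_l(r)})\,dr+\int_p^s\sigma(X_{\tau_l(r)})\,dW_r,\\
Z_s&=zG_s,\qquad
G_s=\exp\Big\{\int_p^s h(X_{\tau_l(r)})^*dY_r
-\frac12\int_p^s|h(X_{\tau_l(r)})|^2dr\Big\}.
\end{align*}
For finite $l$ this is the Euler scheme, with the likelihood discretized as
in \cite{picard}. Starting from $(x_*,1)$ at time $0$, set
\[
\gamma_t^l(\varphi)=\E[Z_t\varphi(X_t)\,|\,\cY_t],
\]
so that $\gamma_t^\infty=\gamma_t$. We use the convention $\gamma_t^{-1}=0$.

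\subsection{Particle Filters}

The particle filter at level $l\in\N_0$ consists of particles
$U_p^i=(X_p^i,Z_p^i)$, $1\le i\le N$, with $U_0^i=(x_*,1)$. Let
$A_p=N^{-1}\sum_iZ_p^i$ and $r_p^i=Z_p^i/(NA_p)$. To pass from time $p$ to
time $p+1$, do the following independently for each $i$.
\begin{enumerate}
\item \emph{Resample:} draw an index $I$ with law $r_p$ and set
$V_p^i=(X_p^I,A_p)$.
\item \emph{Propagate:} run a level $l$ path from $V_p^i$ on $[p,p+1]$,
using the data $Y$ and a fresh Brownian motion $W$. Call its endpoint
$U_{p+1}^i$.
\end{enumerate}
The estimator of $\gamma_t^l(\varphi)$ is $N^{-1}\sum_iZ_t^i\varphi(X_t^i)$.
The first resampling has no effect, and $A_p$ is the product of the average
likelihoods over the first $p$ intervals. So this is the estimator of
\cite[Section 2.4]{rj}.

\subsection{Coupled Particle Filters}

For $l\in\N$, the coupled filter \cite[Algorithm 4]{rj} runs a level $l$
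filter $(U_p^i)$ together with a level $l-1$ filter $(\check U_p^i)$. All
quantities belonging to the latter carry a check. Independently for each
$i$, the two ancestor indices $(I,J)$ are drawn from a maximal coupling of
$r_p$ and $\check r_p$. Thus they have these marginals and differ with
probability $\frac12\sum_j|r_p^j-\check r_p^j|$. The two paths issued from
$V_p^i=(X_p^I,A_p)$ and $\check V_p^i=(\check X_p^J,\check A_p)$ share one
Brownian motion. The output is
\begin{equation}\label{eq:psi}
\Psi_t^{l,N}(\varphi)=\frac1N\sum_{i=1}^N
\big\{Z_t^i\varphi(X_t^i)-\check Z_t^i\varphi(\check X_t^i)\big\}.
\end{equation}
For $l=0$ we run a single filter and omit the checked term.

\subsection{Multilevel Particle Filter}

Run the levels $l=0,\dots,L$ independently given the data, with $N_l$
particles at level $l$. The multilevel estimator is
\[
\gamma_{t,MLPF}^{L,N_{0:L}}(\varphi)=\sum_{l=0}^L\Psi_t^{l,N_l}(\varphi).
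\]

\section{Method for Unbiased Estimation}\label{sec:method}

Fix $N\in\N$, and let the $\Psi_t^{l,N}(\varphi)$, $l\in\N_0$, be
independent given the data. Let $P$ be a positive probability mass function
on $\N_0$ and let $Q(l)=\sum_{k\ge l}P(k)$. Draw $L$ from $P$, independently
of everything else. The single term and coupled sum estimators of
\cite[Algorithms 5 and 6]{rj} are
\[
\gamma_{t,ST}(\varphi)=\frac{\Psi_t^{L,N}(\varphi)}{P(L)},
\qquad
\gamma_{t,CS}(\varphi)=\sum_{l=0}^L\frac{\Psi_t^{l,N}(\varphi)}{Q(l)}.
\]

\section{Theoretical Results}\label{sec:theory}

\subsection{Multilevel and Unbiased Methods}

Write $\mu_l=[\gamma_t^l-\gamma_t^{l-1}](\varphi)$. Proposition
\ref{prop:key} in the appendix shows that, for $\|\varphi\|_{\BL}\le1$ and
all $l\in\N_0$, $N\in\N$,
\begin{equation}\label{eq:three}
\begin{gathered}
\E[\Psi_t^{l,N}(\varphi)\,|\,\cY_t]=\mu_l,\qquad
\|\Psi_t^{l,N}(\varphi)-\mu_l\|_2^2\le C\Delta_l^{1/2}/N,\\
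\|[\gamma_t^l-\gamma_t](\varphi)\|_2^2+\|\mu_l\|_2^2\le C\Delta_l.
\end{gathered}
\end{equation}
By linearity, we may assume $\|\varphi\|_{\BL}\le1$ in the two proofs below.

\begin{prop}\label{prop:ml}
Assume (D). For all $L\in\N_0$, $N_{0:L}\in\N^{L+1}$ and $\varphi\in\BL$,
\[
\E\big[(\gamma_{t,MLPF}^{L,N_{0:L}}(\varphi)-\gamma_t(\varphi))^2\big]
\le C\|\varphi\|_{\BL}^2
\Big(\sum_{l=0}^L\frac{\Delta_l^{1/2}}{N_l}+\Delta_L\Big).
\]
\end{prop}

\begin{proof}
The error is
$\sum_{l\le L}(\Psi_t^{l,N_l}(\varphi)-\mu_l)+[\gamma_t^L-\gamma_t](\varphi)$.
Given the data, the first $L+1$ terms are independent and centred, and the
last is constant. All the terms are therefore orthogonal, and
\eqref{eq:three} applies.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (D). For all $N\in\N$, $\varphi\in\BL$ and positive probability mass
functions $P$, both estimators are integrable and, almost surely,
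\[
\E[\gamma_{t,ST}(\varphi)\,|\,\cY_t]=\E[\gamma_{t,CS}(\varphi)\,|\,\cY_t]
=\gamma_t(\varphi).
\]
Moreover,
\begin{align*}
\E[\gamma_{t,ST}(\varphi)^2]&\le C\|\varphi\|_{\BL}^2\sum_{l=0}^\infty
\frac1{P(l)}\Big\{\frac{\Delta_l^{1/2}}N+\Delta_l\Big\},\\
\E[\gamma_{t,CS}(\varphi)^2]&\le C\|\varphi\|_{\BL}^2\sum_{l=0}^\infty
\frac1{Q(l)}\Big\{\frac{\Delta_l^{1/2}}N+\Delta_l\Big\}.
\end{align*}
In particular, both have finite variance if $P(l)\propto\Delta_l^\alpha$
with $0<\alpha<1/2$.
\end{theorem}

\begin{proof}
Put $\Psi_l=\Psi_t^{l,N}(\varphi)$. By \eqref{eq:three},
$\E[\Psi_l^2]\le C(\Delta_l^{1/2}/N+\Delta_l)$. Each estimator has the form
$\sum_l\xi_l\Psi_l$, with $\xi_l=\mathbb{I}_{\{L=l\}}/P(l)$ or
$\xi_l=\mathbb{I}_{\{L\ge l\}}/Q(l)$. The $\xi_l$ have mean one and are
independent of the data and the filters. Hence
$\sum_l\E|\xi_l\Psi_l|\le C\sum_l\Delta_l^{1/4}<\infty$, and we may
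condition term by term. This gives $\sum_l\mu_l$, which equals
$\gamma_t(\varphi)$ by \eqref{eq:three}.

The first bound follows from
$\E[\gamma_{t,ST}(\varphi)^2]=\sum_l\E[\Psi_l^2]/P(l)$. For the coupled sum,
$\E[\xi_l\xi_k]=1/Q(l)$ when $l\le k$. When $l<k$, conditional independence
gives $|\E[\Psi_l\Psi_k]|=|\E[\mu_l\mu_k]|\le C\Delta_l2^{-(k-l)/2}$.
Expanding the square of a partial sum and using Fatou's lemma,
\[
\E[\gamma_{t,CS}(\varphi)^2]\le\sum_{l=0}^\infty\frac1{Q(l)}
\Big\{\E[\Psi_l^2]+C\Delta_l\sum_{j\ge1}2^{-j/2}\Big\}.
\]
This is the second bound. The last claim holds because $Q\ge P$.
\end{proof}

\subsection{Discussion of Costs}

Level $l$ costs $\mathcal{O}(N_l\Delta_l^{-1})$. Given $\epsilon\in(0,1)$,
take $\Delta_L$ of order $\epsilon^2$ and
$N_l=\lceil\epsilon^{-2}\Delta_L^{-1/4}\Delta_l^{3/4}\rceil$. Proposition
\ref{prop:ml} then gives an MSE of $\mathcal{O}(\epsilon^2)$ at cost
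$\mathcal{O}(\epsilon^{-3})$, as in \cite{rj}. For the randomized
estimators, \cite{rj} contains an informal discussion of cost and numerical
experiments, which we do not revisit.

\appendix

\section{Proofs}\label{app:proofs}

Assumption (D) is in force from now on. For $\delta\in(0,1]$, $u=(x,z)$ and
$\check u=(\check x,\check z)$, define
\[
\rho(u,\check u)=|z-\check z|+z\,\{\dd(x,\check x)+\delta\}.
\]
Directly from the definition,
\begin{equation}\label{eq:rho}
|z\varphi(x)-\check z\varphi(\check x)|\le2\|\varphi\|_{\BL}\,\rho(u,\check u),
\qquad \rho(u,\check u)\le3(z+\check z).
\end{equation}

\begin{lem}[Propagation]\label{lem:move}
Let $l,k\in\N_0\cup\{\infty\}$ satisfy $\Delta_l,\Delta_k\le\delta^2$. Let
$U$ and $\check U$ be paths of levels $l$ and $k$, started at time $p$ from
$u$ and $\check u$ and driven by the same $(W,Y)$. Then for $p\le s\le t$,
\[
\|Z_s\|_2\le Cz,\qquad\|\check Z_s\|_2\le C\check z,\qquad
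\|\rho(U_s,\check U_s)\|_2\le C\rho(u,\check u).
\]
\end{lem}

\begin{proof}
Given $W$, the exponent of $G_s$ is Gaussian, so
\begin{equation}\label{eq:G}
\E[G_s^2\,|\,W]=\exp\Big\{\int_p^s|h(X_{\tau_l(r)})|^2dr\Big\}\le C,
\end{equation}
and likewise for $\check G_s$. This gives the first two bounds. If
$|x-\check x|\ge1$, then $\rho(u,\check u)\ge\max(z,\check z)$, and the
third bound follows from \eqref{eq:rho}.

Otherwise put $\varepsilon=|x-\check x|+\delta$,
\[
g(s)=\E\big[|X_s-\check X_s|^2+(G_s-\check G_s)^2\big],\qquad
e_r=|X_{\tau_l(r)}-\check X_{\tau_k(r)}|.
\]
Since $b$ and $\sigma$ are bounded, $g$ is bounded on $[p,t]$, and each
position moves by at most $C\delta$ in $\mathbb{L}_2$ within one time step.
Hence $\E[e_r^2]\le C(g(r)+\delta^2)$. Now
$dG_r=G_rh(X_{\tau_l(r)})^*dY_r$, and similarly for $\check G$. It\^o's
isometry, (D) and \eqref{eq:G} therefore give
\[
g(s)\le C\varepsilon^2+C\int_p^s
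\E\big[(1+G_r^2)e_r^2+(G_r-\check G_r)^2\big]dr
\le C\varepsilon^2+C\int_p^sg(r)\,dr.
\]
By Gronwall's lemma, $g(s)\le C\varepsilon^2$. Finally,
\[
\rho(U_s,\check U_s)\le|z-\check z|\,\check G_s+z\,|G_s-\check G_s|
+z\,G_s\{|X_s-\check X_s|+\delta\}.
\]
By \eqref{eq:G}, the right side has $\mathbb{L}_2$ norm at most
$C(|z-\check z|+z\varepsilon)=C\rho(u,\check u)$.
\end{proof}

Now consider the coupled filter at level $l\in\N$, and take
$\delta=\Delta_{l-1}^{1/2}$. Let $\cG_p$ be generated by $\cY_p$ and the
particles $U_n^i,\check U_n^i$, $n\le p$. The increments of $Y$ after time
$p$ are independent of $\cG_p$ and of the indices drawn at time $p$. At each
time, the $N$ pairs are exchangeable. Put
\[
S_p=A_p+\check A_p,\qquad\rho_p^i=\rho(U_p^i,\check U_p^i),\qquad
\hat\rho_p^i=\rho(V_p^i,\check V_p^i),\qquad D_p=\frac1N\sum_{i=1}^N\rho_p^i.
\]

\begin{lem}[Resampling]\label{lem:resample}
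For all $p$, $\E[\hat\rho_p^1\,|\,\cG_p]\le2D_p$.
\end{lem}

\begin{proof}
Drop the index $p$ and let $a=N^{-1}\sum_i|Z^i-\check Z^i|$, so that
$|A-\check A|\le a$. As $Ar^i=Z^i/N$ and $\check A\check r^i=\check Z^i/N$,
\[
A\,\Pb(I\ne J\,|\,\cG)=\frac12\sum_i|Ar^i-A\check r^i|
\le\frac12\sum_i|Ar^i-\check A\check r^i|+\frac12|A-\check A|\le a.
\]
Also $\dd(X^I,\check X^J)\le\mathbb{I}_{\{I\ne J\}}+\dd(X^I,\check X^I)$,
and $I$ has law $r$. Therefore
\[
\E[\hat\rho^1\,|\,\cG]\le2a+\frac1N\sum_iZ^i\{\dd(X^i,\check X^i)+\delta\}
\le2D.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:close}
For $1\le p\le t$, $\E[(\rho_p^1)^2]\le C\delta$.
\end{lem}

\begin{proof}
Let $a_p=\E[S_p\rho_p^1]=\E[S_pD_p]$, so that $a_0=2\delta$. Condition on
$\cG_p$ and on all the indices drawn at time $p$. By Lemma \ref{lem:move}
and Minkowski's inequality, the conditional $\mathbb{L}_2$ norms of
$S_{p+1}$ and $\rho_{p+1}^1$ are at most $CS_p$ and $C\hat\rho_p^1$
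respectively. The Cauchy--Schwarz inequality and Lemma \ref{lem:resample}
give
\[
a_{p+1}\le C\,\E[S_p\hat\rho_p^1]\le Ca_p.
\]
Hence $a_p\le C\delta$ for $p\le t$. Since $\hat\rho_p^1\le3S_p$ by
\eqref{eq:rho},
\[
\E[(\rho_{p+1}^1)^2]\le C\,\E[(\hat\rho_p^1)^2]
\le C\,\E[S_p\hat\rho_p^1]\le Ca_p\le C\delta.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:key}
For $l\in\N_0$, $N\in\N$ and $\varphi\in\mathcal{B}_b$, almost surely
$\E[\Psi_t^{l,N}(\varphi)\,|\,\cY_t]=\mu_l$. If $\|\varphi\|_{\BL}\le1$,
then the bounds in \eqref{eq:three} hold.
\end{prop}

\begin{proof}
Let $f_p^l(x)=\E[G_t\varphi(X_t)\,|\,\cY_t]$ for the level $l$ path started
from $x$ at time $p$. This is a measurable function of $x$ and of the
increments of $Y$ on $[p,t]$, so the random function $f_p^l$ is independent
of $\cG_p$. Define
\[
F_p(u,\check u)=zf_p^l(x)-\check zf_p^{l-1}(\check x),\qquad
\zeta_p^i=F_p(U_p^i,\check U_p^i),\qquad M_p=\frac1N\sum_{i=1}^N\zeta_p^i,
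\]
omitting the checked terms if $l=0$. Then $M_0=\mu_l$ and
$M_t=\Psi_t^{l,N}(\varphi)$. Lemma \ref{lem:move} gives
$\|Z_{p+1}^1\|_2\le C\|A_p\|_2\le C\|Z_p^1\|_2$, and likewise for the
checked weights. With \eqref{eq:G}, this yields
\begin{equation}\label{eq:crude}
\|\zeta_p^1\|_2\le C\sup|\varphi|.
\end{equation}

Given $\cH_p=\cG_p\vee\cY_t$, the variables $\zeta_{p+1}^i$ are i.i.d. By
the Markov property of the Euler scheme, and then the marginal laws of $I$
and $J$,
\[
\E[\zeta_{p+1}^1\,|\,\cH_p]=\E[F_p(V_p^1,\check V_p^1)\,|\,\cH_p]
=\sum_i\big\{A_pr_p^if_p^l(X_p^i)
-\check A_p\check r_p^if_p^{l-1}(\check X_p^i)\big\}=M_p.
\]
So $(M_p)$ is an $(\cH_p)$-martingale. As $\cH_0=\cY_t$, this proves the
first claim. It also shows that
\[
\|M_t-M_0\|_2^2=\sum_{p=1}^t\|M_p-M_{p-1}\|_2^2
\le\frac1N\sum_{p=1}^t\|\zeta_p^1\|_2^2.
\]

Now let $\|\varphi\|_{\BL}\le1$. For $l=0$, the variance bound follows from
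\eqref{eq:crude}. For $l\ge1$, Jensen's inequality, \eqref{eq:rho} and Lemma
\ref{lem:move} give $\|F_p(u,\check u)\|_2\le C\rho(u,\check u)$ for fixed
$(u,\check u)$. Since $F_p$ is independent of $\cG_p$, Lemma \ref{lem:close}
yields
\[
\|\zeta_p^1\|_2^2\le C\,\E[(\rho_p^1)^2]\le C\delta\le C\Delta_l^{1/2},
\]
which is the variance bound.

Finally, apply Lemma \ref{lem:move} to the levels $l$ and $\infty$, with
$\delta=\Delta_l^{1/2}$, $p=0$ and $u=\check u=(x_*,1)$. Here
$\rho(u,\check u)=\delta$, so \eqref{eq:rho} and Jensen's inequality give
$\|[\gamma_t^l-\gamma_t](\varphi)\|_2\le C\Delta_l^{1/2}$. The bound on
$\mu_l$ follows from the triangle inequality if $l\ge1$, and from
\eqref{eq:G} if $l=0$.
\end{proof}

\section{Higher Moments}\label{app:higher}

This appendix plays no part in the proof of Theorem \ref{thm:main}.
According to \cite[Proposition A.1]{rj},
$\E|\Psi_t^{l,N}(\varphi)-\mu_l|^q\le
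C\|\varphi\|_{\BL}^q(\Delta_l^{1/2}/N)^{q/2}$ for all $q$, $l$ and $N$. The
next example satisfies all the assumptions of \cite{rj} and contradicts this
for every $q>2$. It also shows that the power of $\Delta_l$ in our variance
bound cannot be improved.

\begin{prop}
Let $d_x=2$, $d_y=1$, $x_*=0$, $b=0$,
$\sigma(x)=\mathrm{diag}(1,2+\sin x^{(2)})$,
$h(x)=\varphi(x)=\sin x^{(1)}$ and $t=N=2$. For every $q\ge2$,
\[
\liminf_{l\to\infty}\Delta_l^{-1/2}\,\E|\Psi_2^{l,2}(\varphi)-\mu_l|^q>0.
\]
\end{prop}

\begin{proof}
Only first coordinates matter. On $[0,1]$, both members of pair $i$ have the
same Brownian motion $\beta^i$ as first coordinate. We use the same
$\beta^1,\beta^2,Y$ for all $l$. By Lemma \ref{lem:move}, $Z_1^i$ and
$\check Z_1^i$ converge in probability to a common positive limit as
$l\to\infty$.

Let $H_s=\sin\beta_s^1-\sin\beta_s^2$, $\Lambda=\log(Z_1^1/Z_1^2)$ and
$\check\Lambda=\log(\check Z_1^1/\check Z_1^2)$. Given $(\beta^1,\beta^2)$,
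the difference $\Lambda-\check\Lambda$ is Gaussian with variance
\[
\int_0^1(H_{\tau_l(s)}-H_{\tau_{l-1}(s)})^2ds
=\Delta_l\sum_{k=0}^{2^{l-1}-1}(H_{(2k+1)\Delta_l}-H_{2k\Delta_l})^2.
\]
By It\^o's formula, the last sum converges in probability to
$\frac12\int_0^1(\cos^2\beta_s^1+\cos^2\beta_s^2)\,ds>0$. A Gaussian
variable of variance $v$ lies in $[-a,a]$ with probability at most
$a/\sqrt v$, so the sequence $\Delta_l^{1/2}/|\Lambda-\check\Lambda|$ is
tight. At time $1$, each pair is mismatched with conditional probability
\[
\theta_l=|(1+e^{-\Lambda})^{-1}-(1+e^{-\check\Lambda})^{-1}|.
\]
As $\Lambda$ and $\check\Lambda$ have a common finite limit in probability,
$\Delta_l^{1/2}/\theta_l$ is tight and $\theta_l\to0$ in probability.

Condition on $\cG_1$ and the index pairs $(I_1,J_1)$, $(I_2,J_2)$. The
conditional mean of $\Psi_2^{l,2}(\varphi)-\mu_l$ is
\[
\frac{e^{-1/2}}2\sum_{n=1}^2
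\big(A_1\sin\beta_1^{I_n}-\check A_1\sin\beta_1^{J_n}\big)
-\E[\mu_l\,|\,\cY_1].
\]
On the event $\{I_1\ne J_1,\ I_2=J_2\}$, its modulus is at least
\[
\kappa_l=\Big(\frac{e^{-1/2}}2\big\{A_1|H_1|-2|A_1-\check A_1|\big\}
-\big|\E[\mu_l\,|\,\cY_1]\big|\Big)^+ .
\]
Since $\|\mu_l\|_2\to0$, $\kappa_l$ converges in probability to an almost
surely positive limit. By Jensen's inequality,
$\E|\Psi_2^{l,2}(\varphi)-\mu_l|^q\ge\E[\theta_l(1-\theta_l)\kappa_l^q]$.
For some $c>0$ and all large $l$, the integrand exceeds $c\Delta_l^{1/2}$
with probability at least $1/2$.
\end{proof}

One additional term repairs the bound. We use Rosenthal's inequalities
\cite{ros} in the following form. If $\bar\xi$ is the average of $N$
independent copies of $\xi$, and $q=2m\ge2$, then
\begin{align}
\E[\bar\xi^{\,m}]&\le C\big\{(\E\xi)^m+N^{1-m}\E[\xi^m]\big\}
\qquad\text{if }\xi\ge0,\label{eq:ros1}\\
\E|\bar\xi-\E\xi|^q&\le C\big\{N^{-m}(\E[\xi^2])^m+N^{1-q}\E|\xi|^q\big\}.
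\label{eq:ros2}
\end{align}

\begin{prop}
For $q\ge2$, $l,N\in\N$ and $\varphi\in\BL$,
\[
\E|\Psi_t^{l,N}(\varphi)-\mu_l|^q\le C\|\varphi\|_{\BL}^q
\Big\{\Big(\frac{\Delta_l^{1/2}}N\Big)^{q/2}
+\frac{\Delta_l^{1/2}}{N^{q-1}}\Big\}.
\]
In particular, the bound stated in \cite{rj} holds whenever
$N\ge\Delta_l^{-1/2}$.
\end{prop}

\begin{proof}
Let $m=q/2$ and $\|\varphi\|_{\BL}\le1$. Lemma \ref{lem:move} holds in
$\mathbb{L}_q$, with the Burkholder--Davis--Gundy inequality in place of
It\^o's isometry. Repeat the proof of Lemma \ref{lem:close} with
$a_p=\E[S_p^{q-1}\rho_p^1]$ and H\"older's inequality. This gives
$\E[S_p^{q-1}\hat\rho_p^1]\le C\delta$. As $\hat\rho_p^1\le3S_p$,
\begin{equation}\label{eq:q}
\E[(\hat\rho_p^1)^q]+\E[(S_p\hat\rho_p^1)^m]\le C\delta.
\end{equation}

Next let $c_p=\E[(S_pD_p)^m]$, so that $c_0=(2\delta)^m$. Lemma
\ref{lem:move} and the conditional Cauchy--Schwarz and Minkowski
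inequalities give $c_{p+1}\le C\,\E[(N^{-1}\sum_iS_p\hat\rho_p^i)^m]$. Apply
\eqref{eq:ros1} given $\cG_p$, then Lemma \ref{lem:resample} and
\eqref{eq:q}. We obtain $c_{p+1}\le C(c_p+N^{1-m}\delta)$, and hence
$c_p\le C(\delta^m+N^{1-m}\delta)$.

Given $\cG_p$ and the ancestors of the first pair, $\zeta_{p+1}^1$ has
$\mathbb{L}_q$ norm at most $C\hat\rho_p^1$. So
$\E|\zeta_{p+1}^1|^q\le C\delta$ by \eqref{eq:q}. Moreover,
$\E[(\zeta_{p+1}^1)^2\,|\,\cH_p]$ is a mixture over these ancestors with
$\cG_p$-measurable weights. By the Minkowski and Jensen inequalities, its
$\mathbb{L}_m$ norm given $\cG_p$ is at most
$C\,\E[(\hat\rho_p^1)^2\,|\,\cG_p]\le CS_pD_p$. Now \eqref{eq:ros2}, applied
given $\cH_p$, yields
\[
\E|M_{p+1}-M_p|^q\le C(N^{-m}c_p+N^{1-q}\delta)
\le C\{(\delta/N)^m+N^{1-q}\delta\}.
\]
Summing the $t$ increments completes the proof.
\end{proof}

\end{document}
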